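# Generic global convergence and mesh independence of a semismooth Newton method with signed step sizes, with applications to nonconvex optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coercive equations in a separable Hilbert space whose operator is a compact perturbation of the identity, with a linearization error dominated by that of a convex function. No monotonicity is assumed, and the Newton matrices may become singular. The semismooth Newton step is cut to a fixed length and is reversed when the Newton matrix is negatively oriented. The starting point must be the only preimage of its residual and must have invertible, positively oriented Newton matrices. For almost every such point, any given tolerance is reached if the step bound is small enough. If the right-hand side is also generic, the method ends with full steps and converges superlinearly. The key estimate shows that the jumps of the Newton matrix along the search directions are summable.

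We apply this to nonconvex semilinear elliptic control problems in up to three dimensions, with control constraints or Lavrentiev-regularized state constraints and any positive Tikhonov parameter. The desired state is random, and the starting point is drawn from an explicit open set. With any prescribed probability below one, the same step bound, iteration count and superlinear rate then apply to the continuous problem and to each member of a convergent family of variational discretizations. The limit is a KKT point.

## 1. Introduction

Let $Z$ be a separable real Hilbert space and let $f:Z\to Z$ be nonsmooth. We want to solve
$$f(z)=0 \tag{1}$$
without a good initial guess, by controlling only the step sizes of a semismooth Newton method. The model case is the optimality system of a semilinear elliptic control problem with pointwise constraints.

The local theory is well established [11, 21]. Local mesh independence is known under strict complementarity and nonsingularity at the solution [12, 13]. Gerdts, Horn and Kimmerle [10] globalize the method by an Armijo search for $\|f\|^2$, without auxiliary descent directions. They assume uniformly bounded inverses of the Newton matrices, a directional continuity of these matrices, and the existence of an accumulation point. They note that it is unclear how to verify the first two hypotheses in advance. When the step sizes tend to zero, they also need a uniform semismoothness that their examples lack.

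Other global results in function space rest on convexity [14, 23] or on a contraction property [2]. Methods for nonconvex minimization modify the Newton step, by trust regions [21], regularization [3] or proximal subproblems [17]. Ralph's path search [18] needs uniformly invertible approximations of $f$.

We keep the Newton directions and allow negative step sizes. For smooth maps in finite dimensions this is the global Newton method of Branin [6] and Smale [20], see also [15]. Related finite-dimensional work concerns probability-one homotopies [7], piecewise linear and piecewise smooth homotopies [1, 9], and smoothed complexity [4]. Two difficulties arise in function space. First, $f$ is not piecewise smooth, and the Sard–Smale theorem [19] does not apply. Second, a single step crosses a continuum of kinks, or after discretization a number of kinks that grows as the mesh is refined. A mesh-independent analysis therefore cannot treat the kinks one at a time.

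Our structural hypothesis is Assumption 2.1. It is stronger than semismoothness, but it can be checked from the data and holds for the optimality systems of both examples in [10], suitably formulated. Lemma 3.3 shows that the jumps of the Newton matrix, which [10] restricts by hypothesis, then have a bounded sum near every regular point. This gives global convergence from almost every admissible starting point (Theorems 3.7 and 3.8), with constants that are stable under uniform perturbations of $f$. From this stability we derive a global mesh-independence principle (Theorems 3.9 and 4.3). We know of no earlier result of this kind for nonconvex control problems that assumes neither nonsingularity, second-order conditions nor strict complementarity.

The results have three limitations. They are generic, the constants are not explicit, and the computed KKT point need not be a local minimizer.

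Section 2 introduces the class of operators, and Section 3 contains the algorithm and its analysis. Section 4 treats optimal control. Section 5 returns to the examples of [10] and adds a Nash game.

## 2. Semismooth Newton method

We write $B$ for the closed unit ball, $C$ for generic constants, and $\hat r=r/\|r\|$. *Almost every* refers to an arbitrary nondegenerate Gaussian measure. An operator with values in another space may be composed with a fixed linear isomorphism, which does not change the Newton directions.

**Assumption 2.1** (Convex control, compactness, coercivity). There is a convex Lipschitz function $c:Z\to\mathbb R$ whose subdifferential is upper semicontinuous in norm. That is, for all $z$ and $\varepsilon>0$ we have $\partial c(z')\subset\partial c(z)+\varepsilon B$ for $z'$ near $z$. There are also nonempty sets $\partial^*f(z)\subset\mathcal L(Z)$ of *Newton matrices* with the following properties.

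(a) For every $R>0$ there is $L_R$ such that, if $\|z\|\le R$ and $M\in\partial^*f(z)$, then $\|M\|\le L_R$ and some $g\in\partial c(z)$ satisfies
$$\|f(z')-f(z)-M(z'-z)\|\le L_R\big(c(z')-c(z)-\langle g,z'-z\rangle+\|z'-z\|^2\big) \tag{2}$$
for all $\|z'\|\le R$.

(b) For every $R>0$, the set $\{(I-M)v: v\in B,\ \|z\|\le R,\ M\in\partial^*f(z)\}$ is relatively compact.

(c) $\|f(z)\|\to\infty$ as $\|z\|\to\infty$.

Inequality (2) is a first-order form of delta-convexity in the sense of Veselý and Zajíček [22].

To include discretizations, we call $\tilde f$ an *$\eta$-neighbour* of $f$ if it satisfies (a) with the same $c$ and $L_R$, satisfies (b), and obeys $\|\tilde f-f\|\le\eta$ on $\eta^{-1}B$. No closeness of Newton matrices is required. In particular, $f$ is an $\eta$-neighbour of itself for every $\eta$. We put
$$N(z)=(\partial c(z)-\partial c(z))^\perp .$$

**Lemma 2.2** (Consequences of convex control). *Let Assumption 2.1 (a), (b) hold.*

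*(a) The difference $f(z')-f(z)$ lies in the closed convex hull of the vectors $M(z'-z)$, where $M$ is a Newton matrix at a point of the segment $[z,z']$. Hence, on bounded sets, $f$ is Lipschitz and the difference quotients of $I-f$ lie in a compact set. Bounded preimages of compact sets are compact.*

*(b) $f$ and $c$ are semismooth. That is, as $z'\to z$,*
$$f(z')-f(z)-M'(z'-z)=o(\|z'-z\|),\qquad c(z')-c(z)-\langle g',z'-z\rangle=o(\|z'-z\|),$$
*uniformly in $M'\in\partial^*f(z')$ and $g'\in\partial c(z')$.*

*(c) Let $M\in\partial^*f(z)$. Then $\|(\tilde M-M)|_{N(z)}\|\to0$ as $z'\to z$ and $\eta\to0$, uniformly over $\eta$-neighbours $\tilde f$ and $\tilde M\in\partial^*\tilde f(z')$.*

*Proof.* For $g\in\partial c(z)$ and $g'\in\partial c(z')$ we have
$$0\le c(z')-c(z)-\langle g,z'-z\rangle\le\langle g'-g,z'-z\rangle. \tag{3}$$

(a) Divide $[z,z']$ into $n$ equal parts and apply (2) to each. By (3) the bounds telescope, and their sum is $O(1/n)$. The remaining claims follow from Assumption 2.1 (b) and the bound on $M$.

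(b) Exchange $z$ and $z'$ in (2) and (3), and choose $g\in\partial c(z)$ closest to $g'$.

(c) Given $\varepsilon$, choose $\rho\le\varepsilon$ such that $\partial c\subset\partial c(z)+\varepsilon B$ on $z+2\rho B$. For $\|z'-z\|\le\rho$ and a unit vector $v\in N(z)$, (2) and (3) give
$$\|\tilde f(z'+\rho v)-\tilde f(z')-\rho\tilde Mv\|\le3L_R\varepsilon\rho .$$
The same holds for $f,z,M$. Subtraction yields
$$\|(\tilde M-M)v\|\le6L_R\varepsilon+2(L_R\|z'-z\|+\eta)/\rho. \qquad\square$$

We call $z$ *smooth* if $\partial c(z)$ is a singleton. By Lemma 2.2, $f$ is then strictly differentiable at $z$ and $\partial^*f(z)=\{f'(z)\}$. A smooth point is *nondegenerate* if $f'(z)$ is invertible.

For an invertible compact perturbation $T$ of the identity, let $\sigma(T)=(-1)^m$, where $m$ counts the negative eigenvalues with algebraic multiplicity. This is the Leray–Schauder index. It is multiplicative and locally constant. If $T-I$ has finite rank, it is the sign of the determinant.

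**Lemma 2.3** (Steps near a nondegenerate point). *Let $\bar z$ be nondegenerate and let $\vartheta>0$. There are a ball $U$ around $\bar z$ and $\eta,C>0$ such that, for every $\eta$-neighbour $\tilde f$, all $z,z'\in U$ and all $M\in\partial^*\tilde f(z)$,*
$$\|M^{-1}\|\le C,\qquad\sigma(M)=\sigma(f'(\bar z)),\qquad\|z'-z\|\le C\|\tilde f(z')-\tilde f(z)\|.$$
*If moreover $z'=z-\alpha M^{-1}\tilde f(z)$, then*
$$\|\tilde f(z')-(1-\alpha)\tilde f(z)\|\le\vartheta|\alpha|\,\|\tilde f(z)\|. \tag{4}$$

*Proof.* By Lemma 2.2 (c), all these $M$ are within any prescribed $\varepsilon$ of $f'(\bar z)$ if $U$ and $\eta$ are small. By Lemma 2.2 (a), $\|\tilde f(z')-\tilde f(z)-M(z'-z)\|\le2\varepsilon\|z'-z\|$. All claims follow. $\square$

## 3. Globalization

Assumption 2.1 is in force in this section. For a Newton matrix $M$ and $r,\nu\in Z$ with $r\ne0$, define the bordered operator on $Z\times\mathbb R$ by
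$$\mathcal B(M,r,\nu)(v,\mu)=(Mv+\mu r,\ \langle\nu,v\rangle).$$

Suppose that $MZ+\mathbb Rr=Z$. The solutions of $Mv+\mu r=0$ then form a line spanned by some $(e,\mu)$ with $e\neq0$, and $\mathcal B$ is invertible exactly when $\langle\nu,e\rangle\ne0$. Its index is constant on each of these two half-spaces and changes under $\nu\mapsto-\nu$. Hence exactly one of the vectors $d=\pm e/\|e\|$ satisfies
$$\sigma(\mathcal B(M,r,\nu))=\operatorname{sign}\langle\nu,d\rangle. \tag{5}$$
We denote it by $d(M,r)$. If $M$ is invertible and $s=-M^{-1}r$, then factoring out $\operatorname{diag}(M,1)$ gives $d(M,r)=\sigma(M)\hat s$.

**Algorithm 3.1** (Semismooth Newton method with signed step sizes).

(i) Choose $z_0\in Z$ and a step bound $\Delta>0$. Set $k=0$.

(ii) If $f(z_k)=0$, stop. Otherwise pick any $M_k\in\partial^*f(z_k)$.

(iii) If $M_k$ is invertible, solve $M_ks_k=-f(z_k)$ and put
$$z_{k+1}=z_k+\alpha_ks_k,\qquad\alpha_k=\sigma(M_k)\min\{1,\Delta/\|s_k\|\}.$$

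(iv) If $M_k$ is singular, put $z_{k+1}=z_k+\Delta\,d(M_k,f(z_k))$. If this vector is undefined, the run fails.

(v) Increase $k$ and return to (ii).

Step (iv) is the continuous extension of step (iii). Statements about iterates after a stop in (ii) are void.

Negative step sizes cannot be dispensed with. Take $f(z)=\min\{1+|z|,z+5\}$ on $\mathbb R$, with one-sided derivatives as Newton matrices. Step sizes in $(0,1]$ never lead out of $[-1,\infty)$, whereas the only zero is $-5$.

**Definition 3.2** (Admissible and regular points).

(a) A point $z_0$ is *admissible* if $f^{-1}(f(z_0))=\{z_0\}$ and every $M\in\partial^*f(z_0)$ is invertible with $\sigma(M)=1$.

(b) A point $z$ with $f(z)\ne0$ is *regular* if there are a unit vector $\nu$ and $M\in\partial^*f(z)$ such that $\nu^\perp\subset N(z)$ and $\mathcal B(M,f(z),\nu)$ is invertible. We always choose the sign of $\nu$ so that this operator has index $1$.

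A regular point may be a kink, and its Newton matrices may be singular. A smooth point with $f(z)\neq0$ is regular exactly when $f'(z)Z+\mathbb Rf(z)=Z$.

The next lemma takes the place of the continuity hypothesis in [10, Assumption 3.1].

**Lemma 3.3** (Summability of the jumps). *Let $\bar z$ be regular. There are a ball $U$ around $\bar z$ and $\Delta_0,\eta,C>0$ such that the following holds when Algorithm 3.1 is applied to an $\eta$-neighbour $\tilde f$ with $\Delta\le\Delta_0$.*

*(a) Every step from a point of $U$ is defined, has length $\Delta$, and increases $\langle\nu,z\rangle$ by at least $\Delta/C$.*

*(b) If $z_j,\dots,z_l\in U$ are consecutive iterates and $r_k=\tilde f(z_k)$, then*
$$\sum_{k=j}^{l-1}\|(M_{k+1}-M_k)(z_{k+1}-z_k)\|\le C\Delta,\qquad\|\hat r_l-\hat r_j\|\le C\Delta .$$

*Proof.* (a) The operator $\mathcal B(M,r,\nu)$ is invertible exactly when $(v,\mu)\mapsto Mv+\mu r$ is an isomorphism $\nu^\perp\times\mathbb R\to Z$. By Lemma 2.2 (c), this map for $(M_k,r_k)$ is close in norm to the one at $\bar z$. Hence $\mathcal B_k=\mathcal B(M_k,r_k,\nu)$ has a uniformly bounded inverse. The segment joining $\mathcal B_k$ to the bordered operator at $\bar z$ consists of invertible operators, so $\sigma(\mathcal B_k)=1$.

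Put $(e_k,\mu_k)=\mathcal B_k^{-1}(0,1)$, so that
$$M_ke_k=-\mu_kr_k,\qquad\langle\nu,e_k\rangle=1,\qquad1\le\|e_k\|\le C,\qquad|\mu_k|\le C .$$
If $M_k$ is invertible, then $s_k=e_k/\mu_k$, and so $\|s_k\|\ge1/C\ge\Delta$. By (5), both (iii) and (iv) give
$$z_{k+1}=z_k+\beta_ke_k,\qquad\beta_k=\Delta/\|e_k\|.$$
This proves (a). It also shows that $(l-j)\Delta\le C$ in (b).

(b) Let $g_k\in\partial c(z_k)$ belong to $M_k$ as in (2), and put
$$\omega_k=\langle g_{k+1}-g_k,e_k\rangle\ge0,\qquad R_k=r_{k+1}-r_k-\beta_kM_ke_k .$$
We apply (2) and (3) once with base point $z_k$ and once with base point $z_{k+1}$. This gives
$$\|R_k\|\le C\Delta(\omega_k+\Delta),\qquad\|(M_{k+1}-M_k)e_k\|\le C(\omega_k+\Delta). \tag{6}$$
Moreover,
$$\mathcal B_{k+1}(e_{k+1}-e_k,\ \mu_{k+1}-\mu_k)=-\big((M_{k+1}-M_k)e_k+\mu_k(r_{k+1}-r_k),\ 0\big).$$
Hence $\|e_{k+1}-e_k\|\le C_1(\omega_k+\Delta)$, where $C_1$ does not grow when $U$ shrinks.

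Shrink $U$ until $\partial c\subset\partial c(\bar z)+(2C_1)^{-1}B$ on $U$, and fix $\bar g\in\partial c(\bar z)$. Since $e_{k+1}-e_k\in\nu^\perp\subset N(\bar z)$, we obtain
$$|\langle g_{k+1}-\bar g,e_{k+1}-e_k\rangle|\le\tfrac12(\omega_k+\Delta).$$
Summation by parts now gives
$$\begin{aligned}\sum_{k=j}^{l-1}\omega_k&=\langle g_l-\bar g,e_l\rangle-\langle g_j-\bar g,e_j\rangle-\sum_{k=j}^{l-1}\langle g_{k+1}-\bar g,e_{k+1}-e_k\rangle\\&\le C+\frac12\sum_{k=j}^{l-1}(\omega_k+\Delta).\end{aligned}$$
Thus $\sum\omega_k\le C$. With (6) this proves the first estimate, and also $\sum\|R_k\|\le C\Delta$.

Finally, $r_{k+1}=(1-\beta_k\mu_k)r_k+R_k$. For small $\Delta_0$, $U$ and $\eta$, the factor is positive and $\|r_k\|\ge1/C$. Therefore $\|\hat r_{k+1}-\hat r_k\|\le C\|R_k\|$, which proves the second estimate. $\square$

For $r\ne0$, the *Newton path* is the set $\Gamma=\{z:f(z)=tr\text{ for some }t>0\}$.

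**Lemma 3.4** (Following a short arc). *Let $\bar z\in\Gamma$ be regular and put $\theta=\langle\nu,\cdot\rangle$. There is an open neighbourhood $V\subset U$ of $\bar z$ with the following properties.*

*(a) $\theta$ maps $\Gamma\cap V$ homeomorphically onto an open interval.*

*(b) Let $z,z'\in\Gamma\cap V$ with $\theta(z)<\theta(z')$, and let $\rho+\Delta+\eta$ be sufficiently small. Suppose that an iterate for an $\eta$-neighbour is within $\rho$ of $z$. Then at most $C/\Delta$ steps later an iterate is within $C(\rho+\Delta+\eta)$ of $z'$. The iterates in between are within that distance of the arc from $z$ to $z'$.*

*Proof.* Restrict $(x,t)\mapsto f(x)-tr$ to a hyperplane $\theta(x)=\text{const}$. By Lemma 2.2 (a), (c), near $\bar z$ it differs from the isomorphism $(v,t)\mapsto Mv-tr$ of $\nu^\perp\times\mathbb R$ onto $Z$ by a map with small Lipschitz constant. The contraction principle yields a cylinder $V$ with axis $\nu$ in which every cross-section contains exactly one point $\pi(\theta)$ of $\Gamma$. It also shows that $\pi$ is Lipschitz and that
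$$\|x-\pi(\theta(x))\|\le C\operatorname{dist}(f(x),\mathbb Rr)\qquad(x\in V). \tag{7}$$
This proves (a).

As long as the iterates stay in $V$, Lemma 3.3 (b) bounds the right-hand side of (7) by $C(\rho+\Delta+\eta)$. If in addition $\theta(z_k)\le\theta(z')$, then $z_k$ is this close to the compact arc, so $z_{k+1}\in V$. By Lemma 3.3 (a), $\theta(z_k)$ passes $\theta(z')$ within $C/\Delta$ steps, and it overshoots by at most $\Delta$. $\square$

We next show that almost every Newton path consists of regular points. We use one published theorem, due to Landis and to Pavlica and Zajíček [16, Corollary 4.5], see also [5]. *If $H$ is a difference of two convex functions on an open convex subset of $\mathbb R^2$, then the image under $H$ of the set where $H'$ exists and vanishes is Lebesgue null.*

**Lemma 3.5** (Stationary values). *Let $W\subset\mathbb R^{m+1}$ be open and convex, with $m\ge1$. Let $H:W\to\mathbb R^m$ and $\chi:W\to\mathbb R$ be such that $\chi+\psi\cdot H$ is convex whenever $|\psi|\le1$. Then $H(\{x:H'(x)=0\})$ is Lebesgue null.*

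*Proof.* For $m=1$ this is the quoted theorem, so let $m\ge2$. Let $\mu$ be the distributional Laplacian of $\chi$. After adding $|x|^2$ to $\chi$, we may assume that $\mu$ dominates Lebesgue measure.

Fix $x$ with $H'(x)=0$ and $g\in\partial\chi(x)$. Then $g$ is a subgradient at $x$ of every $\chi+\psi\cdot H$. Hence
$$|H(x')-H(x)|\le\chi_0(x'):=\chi(x')-\chi(x)-g\cdot(x'-x).$$
Write $B_s$ for the ball of radius $s$ around $x$, and put $\Theta(\rho)=\sup_{s\le\rho}s^{-m}\mu(B_s)$. This is finite because $\chi$ is locally Lipschitz. The function $\chi_0$ is nonnegative and convex, and it vanishes at $x$. The mean value inequality and Green's formula therefore give
$$\sup_{B_{5\rho}}\chi_0\le C\int_0^{10\rho}s^{-m}\mu(B_s)\,ds\le C\rho\,\Theta(10\rho),$$
where $C$ depends only on $m$.

There are arbitrarily small $\rho$ with $\Theta(10\rho)\le20\rho^{-m}\mu(B_\rho)$. Otherwise $20\,\Theta(\rho)\le\Theta(10\rho)$ for all small $\rho$, and iteration contradicts $\Theta(\rho)\ge\rho/C$. For such $\rho$, the diameter of $H(B_{5\rho})$ is at most $C\rho^{1-m}\mu(B_\rho)$. Given $\varepsilon>0$, it is also at most $\varepsilon\rho$ once $\rho$ is small. Thus
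$$|H(B_{5\rho})|\le C\varepsilon^{m-1}\mu(B_\rho).$$
By the $5r$-covering lemma, the stationary points in an open set $W'\Subset W$ have an image of outer measure at most $C\varepsilon^{m-1}\mu(W')$. Let $\varepsilon\to0$. $\square$

**Proposition 3.6** (Generic regularity). *Under Assumption 2.1 (a), (b), almost every $y\in Z$ has the following properties.*

*(a) The point $y$ is smooth, and every solution of $f(z)=y$ is nondegenerate.*

*(b) If $y$ is nondegenerate and $f(y)\ne0$, then every $z$ with $f(z)=tf(y)$ for some $t>0$ is regular.*

*Proof.* Let $Z_n$ be spanned by the first $n$ eigenvectors of the covariance operator, and let $\Pi_n$ be the orthogonal projection onto it. If $\dim Z<\infty$, "large $n$" means $n=\dim Z$. By Fubini's theorem, a Souslin set is null if it meets every translate of some subspace $Y\subset Z_n$ in a Lebesgue null set. All exceptional sets below are projections of Borel sets, and hence Souslin.

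We consider triples $\xi=(z,t,y)$ of two types:
$$i=0:\quad f(z)=y,\ t=1;\qquad\qquad i=1:\quad f(z)=tf(y),\ t>0.$$
A *patch* consists of the triples of one type with $\|z\|\le R$ and $1/R\le t\le R$. If $i=1$, we also require $y$ to lie in a given closed ball on which $f$ is bi-Lipschitz. Countably many patches cover all triples that occur in the statement. On a patch, Lemma 2.2 (a) gives
$$\begin{aligned}\|y'-y\|&\le C(\|z'-z\|+|t'-t|),\\ \|(I-\Pi_n)(z'-z)\|&\le\varepsilon_n\|z'-z\|+C|t'-t|\qquad\text{if }y'-y\in Z_n,\end{aligned}\tag{8}$$
with $\varepsilon_n\to0$. Here we use that $\Pi_n\to I$ uniformly on compact sets.

*Step 1: covering the kinks.* This covering follows Zajíček [24]. For $g_0\in Z$, $\delta>0$ and a subspace $E$ of dimension $j\ge1$, put
$$\Sigma=\{z:\operatorname{dist}(g_0+e,\partial c(z))\le\delta/8\ \text{ for all }e\in E\cap\delta B\}.$$
These sets are closed, and countably many of them cover $\{z:\dim\partial c(z)\ge j\}$. Apply the monotonicity of $\partial c$ to subgradients near $g_0+e$ and $g_0-e$. It follows that, for $z,z'\in\Sigma$, the projection of $z'-z$ onto $E$ has norm at most $\|z'-z\|/8$. For $j=0$ we put $\Sigma=Z$ and $E=\{0\}$.

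Let $T$ be the closed set of triples in a patch with $z\in\Sigma$. We have $Z_n=(Z_n\cap E^\perp)\oplus\Pi_nE$, and the projection onto $\Pi_nE$ converges in norm to the projection onto $E$. Let $n$ be large and consider a slice $\{\xi\in T:y\in y_*+Z_n\}$. By (8), the number $t$ and the component of $z$ in $Z_n\cap E^\perp$ are bi-Lipschitz coordinates on the slice. They range over a subset of $\mathbb R^{n-j+i}$. This has two consequences.

- If $j>i$, the $y$-components of $T$ form a null set.
- If $j=i$, call $\xi\in T$ *flat* if some $\psi\ne0$ satisfies $\langle\psi,y'-y\rangle=o(\|\xi'-\xi\|)$ as $\xi'\to\xi$ in $T$. The $y$-components of the flat triples form a null set.

For the second claim, note that such pairs $(\xi,\psi)$ form a Borel set. It suffices to treat those with $\Pi_n\psi\ne0$ for a fixed large $n$. On a slice, $y$ is a Lipschitz function of $n$ coordinates, and we extend it to $\mathbb R^n$. Its Jacobian determinant vanishes at each of these flat triples that is a density point of the slice and a point of differentiability. The area formula gives the claim.

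*Step 2: proof of (a).* Let $i=0$. Nonsmooth points $z$ are covered by the case $j=1$. If $z$ is smooth and $f'(z)$ is singular, the triple is flat for $j=0$, with $\psi\perp f'(z)Z$. This proves the second claim of (a). Applied to the identity map with the same $c$, it proves the first.

*Step 3: kinks in (b).* Let $i=1$. Points with $\dim\partial c(z)\ge2$ are covered by the case $j=2$. Suppose that $\partial c(z)$ is a segment with unit direction $\nu$, and that $z\in\Sigma$ with $j=1$.

For $z'\in\Sigma$ choose $g_1,g_2\in\partial c(z')$ with $\|g_1-g_2\|\ge\delta$. As $z'\to z$, the distance from $g_1-g_2$ to $\mathbb R\nu$ tends to zero. By Lemma 2.2 (b), $\langle g_1-g_2,z'-z\rangle=o(\|z'-z\|)$. Hence
$$\langle\nu,z'-z\rangle=o(\|z'-z\|)\qquad(z'\in\Sigma).$$

If $z$ is not regular, the Fredholm alternative gives $\psi\ne0$ orthogonal to $M\nu^\perp$ and to $f(z)$. Lemma 2.2 (b), (c) then yields $\langle\psi,f(z')-f(z)\rangle=o(\|z'-z\|)$ on $\Sigma$. Since
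$$f(z')-f(z)=(t'-t)f(y)+t'(f(y')-f(y)),$$
the triple is flat, with the vector $f'(y)^*\psi\ne0$.

*Step 4: smooth points in (b).* Write $x=(z,t)\in X=Z\times\mathbb R$ and $G(x,y)=f(z)-tf(y)$. For $m\ge1$, let $\mathcal C_m$ be the set of triples with $G=0$, $z$ smooth, $y$ nondegenerate and $G_x$ of corank $m$. It is Borel, because the smooth points form a $G_\delta$ set on which $f'$ is continuous. By separability it suffices to treat $\mathcal C_m$ near one of its points $\bar\xi$.

The operator $G_x(\bar\xi)$ has Fredholm index one, so its kernel $X_1$ has dimension $m+1$. Choose an $m$-dimensional subspace $Y$ of some $Z_n$ such that $f'(\bar y)Y$ complements the range of $G_x(\bar\xi)$. Then $G'(\bar\xi)$ maps $X_1^\perp\times Y$ isomorphically onto $Z$.

We apply the implicit function theorem for strictly differentiable maps. For each fixed $Y^\perp$-component of $y$, the zeros of $G$ near $\bar\xi$ form a Lipschitz graph $\xi(x_1)$ over a ball $W\subset X_1$. Let $H(x_1)$ be the $Y$-component of $y$ on this graph.

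At a point of $\mathcal C_m$ on the graph, $G'$ exists and is invertible on $X_1^\perp\times Y$, so $\xi$ is differentiable. Its derivative maps into the kernel of $G'|_{X\times Y}$. This kernel has dimension $m+1$ and contains $\ker G_x\times\{0\}$, so the two spaces coincide. Thus $H'=0$ there.

It remains to verify the hypothesis of Lemma 3.5. The function
$$c_1(\xi)=c(z)+c(y)-\langle\nabla c(\bar z),z\rangle-\langle\nabla c(\bar y),y\rangle$$
has an arbitrarily small Lipschitz constant $\varepsilon$ near $\bar\xi$. Let $\xi_\pm=\xi(x_1\pm q)$ and let $\xi_*$ be their midpoint. For a function $u$ on $W$, write $\delta^2u=\frac12(u(x_1+q)+u(x_1-q))-u(x_1)$.

The vector $\delta^2\xi=\xi_*-\xi(x_1)$ lies in $X_1^\perp\times Y$. Strict differentiability therefore gives $\|\delta^2\xi\|\le C\|G(\xi_*)\|$. Now apply (2) at the midpoints of the $z$- and $y$-components, average over $\pm$, and use $G(\xi_\pm)=0$. The product $tf(y)$ contributes a further term $O(|q|^2)$. We obtain
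$$\begin{aligned}\|\delta^2\xi\|&\le C\big(\tfrac12c_1(\xi_+)+\tfrac12c_1(\xi_-)-c_1(\xi_*)+|q|^2\big)\\&\le C\big(\delta^2(c_1\circ\xi)+\varepsilon\|\delta^2\xi\|+|q|^2\big).\end{aligned}$$
The constant does not grow when the neighbourhood shrinks, so we may assume $C\varepsilon\le\frac12$. Then $|\delta^2H|\le\delta^2\chi$ for $\chi=2C(c_1\circ\xi+|\cdot|^2)$. Hence the continuous functions $\chi+\psi\cdot H$ with $|\psi|\le1$ are midpoint convex, and so convex. Lemma 3.5 and Fubini's theorem finish the proof. $\square$

We can now prove the main results. They hold for every choice of the matrices $M_k$.

**Theorem 3.7** (Global convergence). *Let Assumption 2.1 hold. For almost every admissible $z_0$ and every $\varepsilon>0$ there are $\Delta_0,\eta_0,C>0$ with the following property. Let $\Delta\le\Delta_0$ and $\eta\le\eta_0$. Apply Algorithm 3.1 to an $\eta$-neighbour $\tilde f$, starting within distance $\eta$ of $z_0$. Then it reaches $\|\tilde f(z_k)\|\le\varepsilon$ for some $k\le C/\Delta$. Until then, the iterates stay within $C(\Delta+\eta)$ of the Newton path of $f$ through $z_0$.*

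*Proof.* At most one admissible point is a zero of $f$. By Proposition 3.6 we may therefore assume that $r=f(z_0)\ne0$, that $z_0$ is nondegenerate, and that all points of $\Gamma$ are regular. By Lemma 3.4, $\Gamma$ is a one-dimensional manifold with charts $\theta$.

These charts are coherently oriented. Indeed, let a short arc from $z$ to $z'$ lie in two charts $\theta_1,\theta_2$, with $\theta_1(z)<\theta_1(z')$. The iterates for $f$ started at $z$ follow this arc by Lemma 3.4, and they increase $\theta_2$ by Lemma 3.3. Letting $\Delta\to0$ gives $\theta_2(z)\le\theta_2(z')$. Equality is excluded because $\theta_2$ is a chart.

Write $f(z)=t(z)r$ on $\Gamma$. Near $z_0$, the function $t$ is a chart by the inverse function theorem. Since $\sigma(f'(z_0))=1$, the steps near $z_0$ decrease $\|f\|$, by (4) with $\vartheta=\frac12$. The same limit argument shows that $t$ decreases in the positive direction there.

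By admissibility, $z_0$ is the only boundary point of the manifold $\Gamma\cap\{t\le1\}$. The component containing $z_0$ is therefore the image of a homeomorphism $\zeta$ defined on $[0,\infty)$. This map preserves orientation near $0$, and hence everywhere. The sets $\Gamma\cap\{\delta\le t\le1\}$ are compact, by coercivity and Lemma 2.2 (a). It follows that
$$f(\zeta(\tau))\to0\qquad(\tau\to\infty).$$
Choose $\tau$ with $\|f(\zeta(\tau))\|<\varepsilon/2$. Divide $\zeta([0,\tau])$ into finitely many arcs that lie in charts, and apply Lemma 3.4 to each in turn. $\square$

**Theorem 3.8** (Transition to fast local convergence). *Let Assumption 2.1 hold and let all zeros of $f$ be nondegenerate. By Proposition 3.6, the latter is true of $f-y$ for almost every $y$. For almost every admissible $z_0$ there are $\Delta_0,\eta_0,C>0$ such that every run as in Theorem 3.7 is well defined and satisfies*
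$$\alpha_k=1,\qquad\|\tilde f(z_{k+1})\|\le\tfrac12\|\tilde f(z_k)\|\le\tfrac12\qquad\text{for all }k\ge C/\Delta. \tag{9}$$
*The whole sequence converges superlinearly to a zero of $\tilde f$.*

*Proof.* The zero set of $f$ is compact and discrete, and hence finite. The curve $\zeta$ above is relatively compact and connected, so it converges to a single zero $\bar z$. Take $U$ and a constant $C_1$ from Lemma 2.3 with $\vartheta=\frac12$.

If $\sigma(f'(\bar z))=-1$, then by (4) every step within $U$ increases $\|f\|$. But the iterates follow any compact part of the tail of $\zeta$ as closely as we wish, and $\|f\|$ tends to zero along this tail. Hence $\sigma(f'(\bar z))=1$.

Fix a small $\varepsilon\le1$. Within $C/\Delta$ steps the run reaches a point $z_k\in U$ with $\|\tilde f(z_k)\|\le\varepsilon$. Every such point satisfies $\|z_k-\bar z\|\le C_1(\varepsilon+\eta)$ and $\|s_k\|\le C_1\varepsilon$. So $z_{k+1}\in U$, and (4) gives
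$$\|\tilde f(z_{k+1})\|\le(1-\alpha_k/2)\|\tilde f(z_k)\|.$$
By induction this holds for all later steps.

While the residual exceeds $\Delta/C_1$, each step reduces it by at least $\Delta/(2C_1)$. Afterwards $\|s_k\|\le\Delta$, so all steps are full. This proves (9). The steps are summable, so the iterates converge to a zero $z_*$ of $\tilde f$. By Lemma 2.2 (b),
$$\|z_{k+1}-z_*\|\le C_1\|\tilde f(z_k)-\tilde f(z_*)-M_k(z_k-z_*)\|=o(\|z_k-z_*\|). \qquad\square$$

In this situation the value of $\Delta_0$ need not be known. Start run number $j$ from $z_0$ with $\Delta=2^{-j}$. Abandon it if it fails, or if a step with $k\ge4^j$ does not halve the residual. By (9), some run is never abandoned. Its residuals tend to zero, so it approaches the finite zero set. Lemma 2.3 then shows that it ends with full steps, and it converges superlinearly as above.

The stability in Theorem 3.8 yields bounds for whole families of problems.

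**Theorem 3.9** (Uniformity over compact families). *Let $\mathcal I$ be a compact metric space and $\mathcal W$ a separable metric space. Suppose the following.*

- *The operators $f_{\iota,\omega}$, $(\iota,\omega)\in\mathcal I\times\mathcal W$, satisfy Assumption 2.1 with the same $c$ and $L_R$, and they are uniformly coercive.*
- *They depend continuously on $(\iota,\omega)$, uniformly on bounded subsets of $Z$.*
- *$\omega$ and $z_0$ are independent random elements. The law of $z_0$ is absolutely continuous with respect to a nondegenerate Gaussian measure, and almost surely $z_0$ is admissible for all these operators.*
- *For each $\iota$, almost surely all zeros of $f_{\iota,\omega}$ are nondegenerate.*

*Then for every $\delta>0$ there are $\Delta_0,C>0$ and a null sequence $\vartheta_j\le\frac12$, all independent of $\iota$, with the following property. For each $\iota$, with probability at least $1-\delta$, every run for $f=f_{\iota,\omega}$ with $\Delta\le\Delta_0$ is well defined and satisfies*
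$$\|f(z_{k_0})\|\le1,\qquad\alpha_{k_0+j}=1,\qquad\|f(z_{k_0+j+1})\|\le\vartheta_j\|f(z_{k_0+j})\|\quad(j\ge0), \tag{10}$$
*where $k_0=\lceil C/\Delta\rceil$.*

*Proof.* Let $O_1\subset O_2\subset\dots$ be open subsets of $\mathcal I\times\mathcal W\times Z$. Suppose that, for each $\iota$, their union contains $(\iota,\omega,z_0)$ almost surely. By Fatou's lemma, the probability of $(\iota,\omega,z_0)\in O_m$ is lower semicontinuous in $\iota$. It increases to $1$. Since $\mathcal I$ is compact, the convergence is uniform. We use this observation twice.

First, let $O_m$ be the interior of the set of triples for which all runs with $\Delta\le1/m$ are well defined and satisfy (9) with $C=m$. By Theorem 3.8 and Fubini's theorem, the observation applies. So one value of $m$ gives probability at least $1-\delta/2$ for every $\iota$.

Second, fix $i\ge1$. Let $O_m$ be the interior of the set of triples for which every full step from a point with residual at most $2^{-m}$ reduces the residual by the factor $2^{-i}$. Suppose that the zeros of $f_{\iota,\omega}$ are nondegenerate. By uniform coercivity and Lemma 2.2 (a), points with small residual for a nearby operator are close to these zeros. Lemma 2.3 shows that the triple lies in some $O_m$. So there is $m_i$ giving probability at least $1-2^{-i-1}\delta$ for every $\iota$. We may take $m_i$ strictly increasing.

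The intersection of all these events has probability at least $1-\delta$. On it, $\|f(z_{k_0+j})\|\le2^{-j}$. Thus (10) holds with $\vartheta_j=2^{-i}$ for $m_i\le j<m_{i+1}$ and $\vartheta_j=\frac12$ for $j<m_1$. $\square$

## 4. Application to optimal control

Let $\Omega\subset\mathbb R^n$ be bounded and open, and let $a<b$. Let $P$ be the pointwise projection onto $[a,b]$, and put $U_{ad}=P(L^2(\Omega))$. We first give a criterion for Assumption 2.1.

**Lemma 4.1** (Operators containing a projection). *Let $\Lambda\in\mathcal L(Z,L^2(\Omega))$ and let $\Phi:Z\times L^2(\Omega)\to Z$ be of class $C^2$. Suppose that, uniformly for bounded $z$ and $v\in U_{ad}$,*

- *the first two derivatives of $\Phi$ are bounded,*
- *$\|\Phi_vq\|\le C\|q\|_{L^1}$,*
- *$I-\Phi_z$ and $\Phi_v$ map the unit balls into a fixed compact set.*

*Put $f(z)=\Phi(z,P(\Lambda z))$. As Newton matrices take $\Phi_z+\Phi_vD\Lambda$, where $D$ is a measurable selection of the Clarke derivative $\partial P((\Lambda z)(x))$. Then Assumption 2.1 (a), (b) holds with*
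$$c(z)=\int_\Omega(\Lambda z-a)^++(\Lambda z-b)^+\,dx .$$

*Proof.* Put $p=\Lambda z$ and $p'=\Lambda z'$. We have $P(p)=a+(p-a)^+-(p-b)^+$. Accordingly $D=D_a-D_b$, where $D_a$ and $D_b$ are pointwise subgradients of the two convex terms. With $g=\Lambda^*(D_a+D_b)$,
$$\|P(p')-P(p)-D(p'-p)\|_{L^1}\le c(z')-c(z)-\langle g,z'-z\rangle .$$
Taylor's formula for $\Phi$ now gives (2), and (b) is immediate.

The scalar subdifferential of the integrand at $p'(x)$ is contained in the one at $p(x)$, unless $0<|p-a|\le|p'-p|$ or $0<|p-b|\le|p'-p|$ holds at $x$. The measure of this exceptional set tends to zero as $z'\to z$. The scalar subgradients are bounded, so $\partial c$ is upper semicontinuous. $\square$

For $\lambda>0$, $\kappa\ge0$ and $y_d\in L^2(\Omega)$, consider
$$\min\ \tfrac12\|y-y_d\|_{L^2}^2+\tfrac\lambda2\|u\|_{L^2}^2\quad\text{s.t.}\quad y=S(u-\varphi(y)),\quad a\le u+\kappa y\le b. \tag{P}$$
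The choice $\kappa=0$ gives control constraints. The choice $\kappa=1/\epsilon$ gives state constraints with Lavrentiev parameter $\epsilon$.

**Assumption 4.2.**

(a) $\varphi\in C^3(\mathbb R)$ is nondecreasing, and its first three derivatives are bounded.

(b) $S\in\mathcal L(L^2,L^\infty)$ is self-adjoint and positive semidefinite on $L^2$. The functions in its range do not all vanish on a common set of positive measure.

For $n\le3$, the inverse $S_\infty$ of the Dirichlet Laplacian satisfies (b), and the state equation is $-\Delta y+\varphi(y)=u$. (In differential equations, $\Delta$ denotes the Laplacian.) The feasible states are then uniformly bounded by the comparison principle. So any nondecreasing $\varphi\in C^3$ can be modified to satisfy (a) without changing the problem.

If $S=S_h$ is a finite element solution operator, then (P) is the variational discretization used in [14]. Take linear elements on quasi-uniform meshes of a convex polyhedral domain, in which every cell has an interior vertex. Then (b) holds, and $S_h\to S_\infty$ in $\mathcal L(L^2,L^\infty)$ by the standard $L^2$, interpolation and inverse estimates [8]. A sequence of such operators with mesh size tending to zero, together with $S_\infty$, is therefore a compact set.

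Put $v=u+\kappa y$ and $\varphi_\kappa(y)=\varphi(y)+\kappa y$, so that $y=S(v-\varphi_\kappa(y))$. The substitution $y=S^{1/2}x$ leads to a strongly monotone equation, so a solution exists. For bounded $q\ge0$, the formula
$$(I+Sq)^{-1}=I-Sq^{1/2}(I+q^{1/2}Sq^{1/2})^{-1}q^{1/2} \tag{11}$$
bounds this inverse on $L^2$ and on $L^\infty$. Hence the solution is unique, and $v\mapsto y$ is of class $C^3$ from $L^2$ to $L^\infty$. Its derivative is
$$R=(I+S\varphi_\kappa'(y))^{-1}S .$$
This operator is self-adjoint and bounded from $L^2$ to $L^\infty$. By duality it is bounded from $L^1$ to $L^2$.

The reduced objective has gradient $\lambda(v-K(v))$, where
$$K(v)=\kappa y-w/\lambda,\qquad w=R\big(y-y_d-\lambda\kappa(v-\kappa y)\big).$$
The KKT points of (P) therefore correspond, through $v=P(p)$, to the zeros of
$$f(p)=p-K(P(p)),\qquad p\in L^2(\Omega). \tag{12}$$

The map $K:L^2\to L^\infty$ is of class $C^2$, and
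$$K'(v)=2\kappa R-\lambda^{-1}R\big(1+\lambda\kappa^2-\varphi''(y)w\big)R .$$
Fix bounds for $\|S\|$ and $\|y_d\|$. By (11) there is $L$ such that, on $U_{ad}$,
$$\|K(v)\|_{L^\infty}\le L,\qquad\|K'(v)q\|_{L^2}\le L\|q\|_{L^1},\qquad\|K''(v)\|\le L. \tag{13}$$
Formula (11) also shows that $K$ depends continuously on $(S,y_d)$, uniformly on $U_{ad}$. As starting points we use
$$\mathcal A=\big\{p\in L^2(\Omega):\ |\{a-2L\le p\le b+2L\}|<L^{-2}\big\}.$$
This set is open. Adding a large enough constant moves any $p\in L^2$ into it.

**Theorem 4.3** (Global convergence and mesh independence). *Let $\lambda>0$ and $\kappa\ge0$ be arbitrary, and let $\varphi$ satisfy Assumption 4.2 (a). Let $\mathcal S\subset\mathcal L(L^2,L^\infty)$ be a compact set of operators satisfying Assumption 4.2 (b). Let $\mathcal W\subset L^2$ be a ball, and choose $L$ in (13) for all $S\in\mathcal S$ and $y_d\in\mathcal W$. Apply Algorithm 3.1 to (12).*

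*(a) For every $S\in\mathcal S$, every $y_d\in\mathcal W$ and almost every $p_0\in\mathcal A$, any given tolerance is reached in $O(1/\Delta)$ steps for all small $\Delta$.*

*(b) For every $S\in\mathcal S$ and almost every $y_d\in\mathcal W$, the following holds for almost every $p_0\in\mathcal A$ and all small $\Delta$. All steps after the first $O(1/\Delta)$ are full, and the iterates converge superlinearly to a zero of (12).*

*(c) Let $y_d$ and $p_0$ be independent nondegenerate Gaussian elements, conditioned to lie in $\mathcal W$ and $\mathcal A$, and let $\delta>0$. There are $\Delta_0$, $C$ and a null sequence $(\vartheta_j)$ such that, for each $S\in\mathcal S$, with probability at least $1-\delta$, (10) holds for all $\Delta\le\Delta_0$.*

Part (c) covers coarse meshes as well as fine ones. It makes both the length of the global phase and the superlinear rate independent of the mesh.

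*Proof.* The operator $S$ is Hilbert–Schmidt on $L^2$, and $K'(v)$ is $S$ times a uniformly bounded operator. By (13) and Lemma 4.1, Assumption 2.1 (a), (b) holds, with $c$ and $L_R$ independent of $S$ and $y_d$. Coercivity is uniform because $K$ is bounded.

Let $p_0\in\mathcal A$ and $E=\{a-2L\le p_0\le b+2L\}$. If $f(p)=f(p_0)$, then $|p-p_0|\le2L$ almost everywhere, so $P(p)=P(p_0)$ outside $E$. By (13),
$$\|p-p_0\|_{L^2}\le L\|P(p)-P(p_0)\|_{L^1}\le L|E|^{1/2}\|p-p_0\|_{L^2}.$$
Thus $p=p_0$. Likewise $\|I-M\|\le L|E|^{1/2}<1$ for every Newton matrix at $p_0$. Hence $p_0$ is admissible, and (a) follows from Theorem 3.7.

By Theorems 3.8 and 3.9, it remains to show that, for fixed $S$ and almost every $y_d$, all zeros are nondegenerate. Let $K_0$ be the map $K$ for $y_d=0$, and put
$$\Phi(p,v)=\big(I+S\varphi_\kappa'(y(v))\big)(p-K_0(v)),\qquad F(p)=\Phi(p,P(p)).$$
Since $K=K_0+\lambda^{-1}Ry_d$, we have
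$$(I+S\varphi_\kappa'(y))f(p)=F(p)-\lambda^{-1}Sy_d. \tag{14}$$
Furthermore,
$$\Phi_vq=S\big(\varphi''(y)(Rq)(p-K_0)\big)-(I+S\varphi_\kappa'(y))K_0'q .$$
This is bounded in $L^2$ by $C\|q\|_{L^1}$, since $S$ and $R$ map $L^1$ to $L^2$. Both $\Phi_v$ and $I-\Phi_p$ are $S$ times operators that are uniformly bounded on $L^2$ for bounded $p$.

Let $Y$ be the closure of the range of $S$ in $L^2$. Then $\Phi$ maps $Y\times L^2$ into $Y$, and Lemma 4.1 applies to $F|_Y$. The image of a nondegenerate Gaussian measure under $\lambda^{-1}S$ is nondegenerate on $Y$. All zeros of $f$ lie in $Y$. By (14) and Proposition 3.6 (a), for almost every $y_d$, every zero $\bar p$ of $f$ is a nondegenerate point of $F|_Y$.

Differentiability of $c|_Y$ at $\bar p$ means that all functions in $Y$ vanish on $\{\bar p=a\}\cup\{\bar p=b\}$. By Assumption 4.2 (b) this set is null, so $\bar p$ is a smooth point of $L^2$. By (14), $F'(\bar p)=(I+S\varphi_\kappa'(y))f'(\bar p)$. The kernel of $f'(\bar p)$ lies in $Y$, where $F'(\bar p)$ is injective. Hence $f'(\bar p)$ is invertible. $\square$

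The restriction to $\mathcal A$ disappears if one scalar unknown is added. The operator
$$(p,\tau)\mapsto(p-\tau K(P(p)),\ \tau-1)$$
is coercive and satisfies the hypotheses of Lemma 4.1. Its zeros are the points $(\bar p,1)$ with $f(\bar p)=0$, and they are nondegenerate whenever $\bar p$ is. By the contraction principle, every $(p_0,\tau_0)$ with $|\tau_0|L|\Omega|^{1/2}<1$ is admissible, whatever $p_0$ is.

## 5. Examples

### 5.1. Semilinear elliptic PDE with control constraints

Problem (P2) of [10] has $\Omega=(0,1)^2$, $\varphi(y)=y^3+y$, $\kappa=0$ and $[a,b]=[-4,0]$. Theorem 4.3 applies to it. We show that Theorems 3.7 and 3.8 also cover the all-at-once system used in [10], for every $\lambda>0$. Admissible points include all small perturbations of the starting point $0$ used there.

Let $A$ be the Dirichlet realization of $-\Delta+1$, and let $H_s$ be the associated Hilbert scale, with $H_2=D(A)$. We have $H_{3/4}\subset L^6$, and $L^1$ maps continuously into $H_{-5/4}$. The embedding $L^2\subset H_{-5/4}$ is compact. For $z=(y,u,w)$ in $Z=H_{3/4}\times H_{-5/4}\times H_{3/4}$, the map
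$$Tz=(Aw-y,\ u,\ Ay-u)$$
is an isomorphism onto $H_{-5/4}^3$. The KKT system, multiplied by $T^{-1}$, reads
$$f(z)=z+T^{-1}\big(3y^2w+y_d,\ -P(-w/\lambda),\ y^3\big)=0 .$$
Lemma 4.1 applies with $\Lambda z=-w/\lambda$.

*Coercivity.* Let $Tf(z)=(r_1,r_2,r_3)$ be bounded. Then $u$ is bounded. Write $y=y_1+y_2$ with $y_1=A^{-1}(u+r_3)$. Testing $Ay_2=-(y_1+y_2)^3$ with $y_2$ gives $\|y_2\|_{H_1}\le\|y_1^3\|_{L^2}$. Likewise write $w=w_1+w_2$ with $w_1=A^{-1}(r_1+y-y_d)$. Then $(A+3y^2)w_2=-3y^2w_1$, which bounds $w_2$ in $H_1$.

*Admissibility near $0$.* The equation $f(z)=f(0)$ is the KKT system for $y_d=0$. Since $u\le0$, the maximum principle gives $y\le0$ and then $w\le0$. Hence $u=P(-w/\lambda)=0$, and so $z=0$. By coercivity and Lemma 2.2 (a), all solutions of $f(z)=f(z_0)$ are near $0$ when $z_0$ is.

Put $Jv=T^{-1}(0,v,0)$, so that $\Lambda J=-A^{-2}/\lambda$. Near $0$, both the Newton matrices and the differences of $f$ are given, up to an arbitrarily small relative error, by operators $I-JD\Lambda$ with $0\le D\le1$. These have the uniformly bounded inverses
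$$I+JD^{1/2}\big(I+\lambda^{-1}D^{1/2}A^{-2}D^{1/2}\big)^{-1}D^{1/2}\Lambda .$$
Their index is $1$, as one sees by deforming $D$ to $0$. Thus $f$ is injective near $0$, and a neighbourhood of $0$ is admissible.

*Nondegenerate zeros.* At a zero, $p=\Lambda z$ solves (12). If $\dot z$ lies in the kernel of the Newton matrix, then $\Lambda\dot z$ lies in the kernel of the Newton matrix of (12), and it determines $\dot z$. By the proof of Theorem 4.3, all zeros are nondegenerate for almost every $y_d$.

*Singular Newton matrices exist for every $\lambda$.* Take a small $p_1\in C_c^\infty(\Omega)$ that changes sign, and a nonzero $\chi\ge0$ in $C_c^\infty(\{p_1>0\})$. For $\rho\ge0$ put $p=p_1+\rho\chi$, $w=-\lambda p$ and $u=P(p)$. Then $u$ and its state $y<0$ do not depend on $\rho$. Let $D$ be the indicator function of $\{p_1<0\}$. The corresponding Newton matrix is singular exactly when
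$$I+\lambda^{-1}DR(1+6\lambda py)RD$$
is singular. This self-adjoint operator is positive definite for $\rho=0$. Its quadratic form at the function $D$ tends to $-\infty$ as $\rho\to\infty$, because $R$ maps $D$ to a strictly positive function. So it is singular for some $\rho$. The bound on the inverses assumed along the iterates in [10] thus cannot come from a bound on the whole space.

### 5.2. Semilinear elliptic PDE with regularized state constraints

Problem (P3) of [10] has $\varphi(y)=y^3e^{10y}+y$ and the constraint $-10^{-2}\le\epsilon u+y\le0$. Here $\varphi'(y)=1+y^2(3+10y)e^{10y}>0$. We divide the constraint by $\epsilon$ and modify $\varphi$ outside the range of the feasible states. The result is (P) with $\kappa=1/\epsilon$. Theorem 4.3 holds for every pair $\epsilon,\lambda>0$, with constants that depend on the pair. No relation between the two parameters is needed.

### 5.3. A Nash game

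Let $n\le3$ and $y=S_\infty(u_1+\dots+u_m)$. Player $i$ minimizes
$$\int_\Omega\tfrac12q_iy^2-g_iy+\tfrac{\lambda_i}2u_i^2\,dx$$
over $u_i\in U_{ad}$, where $0\le q_i\in L^\infty$ and $\lambda_i>0$. In general there is no common objective on which a descent method could be based.

Each player's problem is convex. The equilibria therefore correspond to the zeros of (12) on $m$ disjoint copies of $\Omega$, with
$$K_i(u)=\lambda_i^{-1}S_\infty(g_i-q_iy).$$
This map is affine and compact, and it satisfies (13). The data $(g_i)$ enter as a right-hand side through an operator with dense range. By Proposition 3.6 and Theorem 3.8, for almost every $(g_i)$, almost every start in $\mathcal A$ and all small $\Delta$, Algorithm 3.1 converges superlinearly to a zero $\bar p$, and $P(\bar p)$ is a Nash equilibrium. The game need not be monotone, and the $\lambda_i$ may be arbitrarily small.
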